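\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ones}{\mathbf{1}\mathbf{1}^{\top}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Noise Makes Gromov-Wasserstein Couplings Sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that noise in the edge weights forces the Gromov-Wasserstein (GW) problem to have sparse solutions. Suppose that a network on $n$ nodes has independent bounded weights, with arbitrary means and with variances bounded below. With high probability, it has an optimal coupling with $n+O(m\log^2 n)$ nonzero entries to \emph{every} network on $m$ nodes, even one chosen after the noise is revealed. This coupling splits $O(m\log n/t)$ nodes into $t$ or more pieces, which is the optimal order for every $t\ge2$. When both networks carry independent noise, the number of entries drops to $(1+o(1))(n+m)$, matching the classical bound for linear optimal transport. Finally, any fixed number of independent noisy networks have an exact Fr\'echet mean of nearly linear size. These results resolve the sparsity problem posed by Chowdhury and Needham.
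\end{abstract}

\section{Introduction}

Relational data are usually recorded as square matrices whose rows have no preferred order and whose sizes vary between samples. Before two such \emph{networks} can be compared or averaged, their nodes must be matched. The Gromov-Wasserstein (GW) distance does this with a \emph{coupling}, which may divide the mass of one node among several nodes of the other network.

The amount of division determines the cost of everything that follows. In the Riemannian framework of Chowdhury and Needham \cite{CN}, each nonzero entry of an optimal coupling becomes a node of the networks that represent the geodesic and the log map. For inputs with $n$ and $m$ nodes, there could be $nm$ such entries. Linear optimal transport avoids this difficulty, because it has a solution at a vertex of the coupling polytope, with at most $n+m-1$ entries. The GW objective is an indefinite quadratic, and its minimum can lie in the interior.

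Chowdhury and Needham nevertheless found supports of linear size in their experiments, and several steps of their framework depend on this. They posed the problem of proving sparsity for random networks, and singled out random directed adjacency matrices as a case of interest \cite[Appendix C]{CN}. This paper solves that problem. It turns out that noise in just one of the two networks is enough for a nearly linear bound.

\subsection{Previous Work}

The GW distance is due to M\'emoli \cite{Mem}. Its geometry was developed by Sturm \cite{Sturm}, and its extension to asymmetric networks by Chowdhury and M\'emoli \cite{CM}. Averages of prescribed size were introduced in \cite{PCS}, and averages of unrestricted size were related to a multi-marginal problem in \cite{BBS}.

The standard source of sparsity is concavity. If the two matrices are both conditionally positive or both conditionally negative semidefinite, then some vertex is optimal. See Maron and Lipman \cite{ML} and the recent account of Vayer \cite{Vayer}, who also gives examples without concavity in which no permutation is optimal. Random adjacency matrices are far from this regime.

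Several probabilistic results concern nearby problems. Random quadratic programs over the simplex have sparse solutions \cite{CPZ}. Local minima over the Birkhoff polytope are typically permutations if the Hessian is a uniformly random rotation of a suitable predominantly negative matrix \cite{ML}, but such a Hessian lacks the Kronecker form of a GW problem. For sufficiently correlated random graphs of equal size, the global optimum is the planted permutation \cite{Lyz}. Nearly deterministic assignments have also been obtained for the semi-relaxed problem, in which one marginal is free \cite{DNS}.

Our methods are closest to work on the inertia of weighted adjacency matrices. We take the use of matrix scaling from Kwan and Wigderson \cite{KW}. Chen and Zhang \cite{CZ} proved their conjecture that every weighted adjacency matrix of a dense random graph has $\Omega(n/\log n)$ nonnegative eigenvalues. They did so by bounding the energy of matrices of bounded factorization norm supported on the graph. Lemma~\ref{lem:chain} is a two-sided, weighted relative of that bound, which suggested its order. Our matrices have no prescribed zeros and are constrained by a rank condition instead.

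\subsection{Contributions}

We first bound the supports of couplings between one noisy network and all other networks simultaneously (Theorem~\ref{thm:one}), and show that the underlying estimate on node splitting is sharp (Proposition~\ref{prop:lower}). For two independent noisy networks we obtain the optimal leading term $n+m$ (Theorem~\ref{thm:two}). This covers both the Gaussian experiment and the directed graphs of \cite{CN}. We then bound the size of exact Fr\'echet means (Theorem~\ref{thm:mean}). The upper bounds hold for all node measures at once. They are also constructive, in that any coupling can be rounded to one that obeys them without increasing its distortion. Proofs are collected in the appendix.

\section{Preliminaries on couplings and noisy networks}

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\la\cdot,\cdot\ra$ for the Frobenius inner product and $\circ$ for the entrywise product.

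\subsection{Networks and the GW distance}

A finite \emph{network} $X=(A,\mu)$ consists of a matrix $A\in\R^{n\times n}$ and a positive probability vector $\mu$. Let $Y=(B,\nu)$ be a network on $m$ nodes. A \emph{coupling} is a nonnegative $n\times m$ matrix $\pi$ with marginals $\mu$ and $\nu$. Its \emph{distortion} is given by
\begin{equation}\label{eq:dis}
\dis(\pi)^2=\sum_{i,i',j,j'}(A_{ii'}-B_{jj'})^2\pi_{ij}\pi_{i'j'}=\mathrm{const}-2q(\pi),
\qquad q(Z):=\la A,ZBZ^\top\ra,
\end{equation}
and the GW distance is $d_{\mathcal N}(X,Y)=\frac12\min_\pi\dis(\pi)$. The blow-up construction of \cite{CN} turns an optimal $\pi$ into a geodesic of networks on $|\supp\pi|$ nodes.

\begin{example}
Take uniform measures, $A=I$ and $B=\ones-I$. Then $\dis(\pi)^2=\mathrm{const}+2\|\pi\|_F^2$. The only optimal coupling is the product measure, which has $nm$ entries.
\end{example}

\subsection{Rigid couplings}

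We view a set $S\subset[n]\times[m]$ as a bipartite graph on rows and columns. Let $\Z(S)$ be the space of matrices supported on $S$ whose row and column sums vanish. Its dimension is the cycle rank of $S$, so
\begin{equation}\label{eq:rank}
|S|\le n+m-1+\dim\Z(S).
\end{equation}

\begin{definition}
The set $S$ is \emph{rigid} if $q$ is negative definite on $\Z(S)$. A coupling is rigid if its support is.
\end{definition}

Subsets of rigid sets are rigid, and rigidity does not depend on $\mu$ or $\nu$. Rigid couplings play the role that vertices play in linear transport.

\begin{lemma}[Rounding]\label{lem:round}
Every strict local minimizer of $\dis$ is rigid, and every optimal coupling is a convex combination of rigid optimal couplings. From any coupling $\pi$, at most $|\supp\pi|$ diagonalizations of quadratic forms produce a rigid coupling $\pi'$ with $\supp\pi'\subset\supp\pi$ and $\dis(\pi')\le\dis(\pi)$.
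\end{lemma}

\subsection{Noisy networks}

\begin{definition}
Let $0<\sigma\le\frac12$. A random square matrix is \emph{$\sigma$-noisy} if its entries lie in $[0,1]$, its diagonal is deterministic, each off-diagonal entry has variance at least $\sigma^2$, and one of the following holds:
\begin{itemize}
\item (directed case) the off-diagonal entries are independent;
\item (undirected case) the matrix is symmetric and its entries above the diagonal are independent.
\end{itemize}
\end{definition}

No assumption is made on the means. Examples include Erd\H{o}s--R\'enyi graphs, stochastic block models with edge probabilities in $(0,1)$, and any fixed graph in which each edge indicator is flipped with probability $p$, where $\sigma^2=p(1-p)$. An independent random diagonal can be conditioned on. The range $[0,1]$ is a normalization, since replacing $A$ by $aA+b\ones$ with $a>0$ changes neither the rigid sets nor the minimizers.

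\section{Support sizes for noisy networks}

\subsection{One noisy network}

We say that a coupling \emph{splits node $i$ into $t$ pieces} if its $i$th row has $t$ nonzero entries.

\begin{theorem}\label{thm:one}
Let $A$ be a $\sigma$-noisy $n\times n$ matrix, $n\ge2$, and put $D=C\sigma^{-2}\log(1/\sigma)\log n$. With probability at least $1-n^{-10}$, the following holds for every $m$, every $B\in\R^{m\times m}$, all node measures and every rigid coupling $\pi$. For each $t\ge2$, at most $4Dm/t$ nodes are split into $t$ or more pieces, and
\[
|\supp\pi|\le n+4Dm(1+\log n).
\]
In particular, these bounds hold for some optimal coupling and for every strict local minimizer.
\end{theorem}

The matrix $B$ may depend on $A$. It could be a correlated copy of $A$, a compression of $A$, or the current iterate of an averaging scheme that has $A$ as an input. No such theorem can cover all optimal couplings, since every coupling is optimal when $B=0$.

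The main step in the proof says that a noisy matrix cannot be made nearly definite by entrywise multiplication with a matrix of low rank. Write $A_E$ for the principal submatrix on $E$.

\begin{proposition}\label{prop:key}
With $A$ and $D$ as above, the following holds with probability at least $1-n^{-10}$. Let $E\subset[n]$, let $r\ge1$, and let $R\in\R^{E\times E}$ have rank at most $r$. If $z\mapsto z^\top(A_E\circ R)z$ is negative definite on a subspace of $\R^E$ of codimension at most $r$, then $|E|\le Dr$.
\end{proposition}

The factor $\log n$ in $D$ is necessary, even for global minimizers.

\begin{proposition}\label{prop:lower}
Fix $p\in(0,\frac12]$ and put $\sigma^2=p(1-p)$. Let $X$ be the random graph $G(n,1-p)$ with the uniform measure. With probability tending to one, for every integer $t\ge2$ there is a network $Y$, on some number $m$ of nodes, with the following property. Every optimal coupling of $X$ and $Y$ splits at least $m\log n/(8\sigma^2t)$ nodes into $t$ or more pieces and has at least $m\log n/(2\sigma^2)$ nonzero entries.
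\end{proposition}

\begin{remark}
Linear terms in the objective do not affect rigidity or Lemma~\ref{lem:round}, so Theorem~\ref{thm:one} also covers fused GW problems with arbitrary feature costs. If $A$ is binary, it covers every loss $L(a,b)$ in place of $(a-b)^2$, because $L(a,b)=L(0,b)-a\,(L(0,b)-L(1,b))$ for $a\in\{0,1\}$.
\end{remark}

\subsection{Two noisy networks}

Independent noise in the second network removes the logarithms from the leading term.

\begin{theorem}\label{thm:two}
Let $A$ and $B$ be independent $\sigma$-noisy matrices of sizes $n$ and $m$, and put $T=n+m$. With probability at least $1-CT^{-10}$, for all node measures, every rigid coupling satisfies
\[
|\supp\pi|\le n+m-1+T^{2/3}(\sigma^{-1}\log T)^C .
\]
If the off-diagonal entries of $B$ have a common mean, then $T^{2/3}$ can be replaced by $T^{1/2}$. If the off-diagonal entries of both matrices have atomless laws, then almost surely every local minimizer is rigid.
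\end{theorem}

For generic node measures, no proper nonempty sets of rows and columns have equal mass. Every coupling then has connected support, and hence at least $n+m-1$ entries. The leading term is therefore optimal.

\begin{example}[The models of \cite{CN}]
Let $A$ and $B$ have independent standard Gaussian entries. Conditioning all entries to have absolute value at most $C\sqrt{\log T}$ preserves independence, and rescaling gives noisy matrices with $\sigma^{-2}=O(\log T)$. So with high probability \emph{every} local minimizer has at most $n+m+\sqrt T(\log T)^C$ entries. For independent directed Erd\H{o}s--R\'enyi graphs of fixed density, the same bound holds for some optimal coupling and for all strict local minimizers.
\end{example}

\subsection{Fr\'echet means}

A \emph{Fr\'echet mean} of $X_1,\dots,X_k$ minimizes $\sum_a d_{\mathcal N}(X_a,W)^2$ over measure networks $W$ of all sizes. The multi-marginal description of \cite{BBS} places a mean on the product of the node sets, which can have $n^k$ points.

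\begin{theorem}\label{thm:mean}
Let $k,n\ge2$, and let $X_1,\dots,X_k$ have independent $\sigma$-noisy weight matrices, each of size at most $n$. With probability at least $1-Cn^{-10}$, for all node measures, these networks have a Fr\'echet mean with at most $n\,(k\sigma^{-1}\log n)^C$ nodes.
\end{theorem}

\section{Discussion}

For noisy data, geodesics, log maps and means of a fixed number of networks all have exact representations of nearly linear size. Lemma~\ref{lem:round} also bears on a concern raised in \cite{CN}, that entropic regularization would conflict with the sparsity the framework needs. A dense entropic coupling can be rounded to a sparse one at no cost in distortion.

Several questions remain. The splitting bound of Theorem~\ref{thm:one} is sharp for fixed $\sigma$, but our upper and lower bounds on the total support differ by a factor of $\log n$. We do not know the optimal error term in Theorem~\ref{thm:two} or the optimal dependence on $k$ in Theorem~\ref{thm:mean}. Finally, Theorem~\ref{thm:one} controls each alignment in the averaging scheme of \cite{CN}, but it does not prevent the sizes from compounding over many iterations.

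{\small
\begin{thebibliography}{99}
\bibitem{BBS} F. Beier, R. Beinert and G. Steidl. Multi-marginal Gromov-Wasserstein transport and barycentres. \emph{Inf. Inference}, 2023.
\bibitem{Bol} B. Bollob\'as. The chromatic number of random graphs. \emph{Combinatorica}, 1988.
\bibitem{CPZ} X. Chen, J. Peng and S. Zhang. Sparse solutions to random standard quadratic optimization problems. \emph{Math. Program.}, 2013.
\bibitem{CZ} Z. Chen and X.-D. Zhang. The order of the inertia bound for random graphs. arXiv:2611.27000, 2026.
\bibitem{CM} S. Chowdhury and F. M\'emoli. The Gromov-Wasserstein distance between networks and stable network invariants. \emph{Inf. Inference}, 2019.
\bibitem{CN} S. Chowdhury and T. Needham. Gromov-Wasserstein averaging in a Riemannian framework. arXiv:1910.04308, 2019.
\bibitem{Chr} P. Christiano. Online local learning via semidefinite programming. \emph{STOC}, 2014.
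\bibitem{DNS} C. Dufour, U. Naepels and L. V. Santoro. Network learning with semi-relaxed Gromov-Wasserstein. arXiv:2606.02223, 2026.
\bibitem{EP} P. Erd\H{o}s and L. P\'osa. On the maximal number of disjoint circuits of a graph. \emph{Publ. Math. Debrecen}, 1962.
\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. \emph{SODA}, 2016.
\bibitem{KW} M. Kwan and Y. Wigderson. The inertia bound is far from tight. arXiv:2312.04925, 2023.
\bibitem{Lyz} V. Lyzinski, D. Fishkind, M. Fiori, J. Vogelstein, C. Priebe and G. Sapiro. Graph matching: relax at your own risk. \emph{IEEE TPAMI}, 2016.
\bibitem{ML} H. Maron and Y. Lipman. (Probably) concave graph matching. \emph{NeurIPS}, 2018.
\bibitem{Mem} F. M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 2011.
\bibitem{PCS} G. Peyr\'e, M. Cuturi and J. Solomon. Gromov-Wasserstein averaging of kernel and distance matrices. \emph{ICML}, 2016.
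\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 2008.
\bibitem{SK} T. Speed and H. Kiiveri. Gaussian Markov distributions over finite graphs. \emph{Ann. Statist.}, 1986.
\bibitem{Sturm} K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. arXiv:1208.0434, 2012.
\bibitem{Tal} M. Talagrand. A new look at independence. \emph{Ann. Probab.}, 1996.
\bibitem{Vayer} T. Vayer. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov-Wasserstein optimal transport plans. arXiv:2602.16265, 2026.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
}

\appendix

\section{Proofs}

We write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_\infty$ for the largest absolute entry. The \emph{factorization norm} $\gamma(U)$ is the least $\beta$ such that $U_{ii'}=\la u_i,v_{i'}\ra$ for vectors with $\|u_i\|^2,\|v_{i'}\|^2\le\beta$.

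\begin{proof}[Proof of Lemma~\ref{lem:round}]
If $\pi$ is not rigid, diagonalizing $q$ on $\Z(\supp\pi)$ gives $Z\neq0$ with $q(Z)\ge0$. The couplings of the form $\pi+uZ$ make up a bounded segment with $\pi$ in its interior. Both endpoints have strictly smaller support. By \eqref{eq:dis}, $\dis^2$ is concave on this segment. Hence $\pi$ is not a strict local minimizer, one endpoint is at least as good as $\pi$, and both endpoints are optimal if $\pi$ is. Induct on the size of the support.
\end{proof}

\subsection{A uniform deviation inequality}

The first lemma describes a matrix to increasing precision with few symbols. It uses a form of iterative proportional scaling \cite{SK}. A log-determinant potential is used in a similar way in \cite{Chr}.

\begin{lemma}\label{lem:code}
Let $U$ be an $s\times s$ matrix with $\gamma(U)\le1$. There are an infinite word in a fixed alphabet of at most $5s^2$ letters, lengths $\ell_1<\ell_2<\cdots$, and matrices $U_0=0,U_1,U_2,\dots$ such that
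\[
\|U-U_t\|_\infty\le2^{-t},\qquad |U_t|\le|U|\ \text{entrywise},\qquad \sum_{t\ge1}4^{-t}\ell_t\le Cs.
\]
The prefix of length $\ell_t$ determines $t$ and $U_1,\dots,U_t$, by a rule that does not depend on $U$. In particular, for $0<\delta\le1$, the set $\{\gamma\le1\}$ is covered by $\exp(Cs\delta^{-2}\log(2s))$ balls of radius $\delta$ in $\|\cdot\|_\infty$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the identity plus the Gram matrix of $u_1,\dots,u_s,v_1,\dots,v_s$, so that $U$ is its upper right block. For positive definite $\Theta$, put
\[
\Psi(\Theta)=\tr(\Theta\Sigma)-\log\det(\Theta\Sigma)-2s\ge0 .
\]
Start from $\Theta=I$, where $\Psi\le2s$. The \emph{test vectors} are $z=e_i\pm e_{s+i'}$ with $i,i'\in[s]$. They satisfy $z^\top\Sigma z\le6$.

In stage $t\ge1$, put $\alpha=2^{-t}/12$. As long as the ratio $\rho=z^\top\Sigma z/z^\top\Theta^{-1}z$ satisfies $|\rho-1|>\alpha$ for some test vector, update
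\[
\Theta\leftarrow\Theta+\theta\,\frac{zz^\top}{z^\top\Theta^{-1}z},\qquad \theta=-\frac\alpha2\operatorname{sign}(\rho-1),
\]
and record $z$ and the sign as one letter. The update preserves positive definiteness and changes $\Psi$ by
\[
\theta\rho-\log(1+\theta)\le\theta(\rho-1)+\theta^2\le-\alpha^2/4 .
\]
So stage $t$ ends after finitely many updates, say $N_t$, and $\sum_t4^{-t}N_t\le Cs$. Record a separator after each stage. Then $\ell_t=t+N_1+\dots+N_t$ satisfies the required bound.

At the end of stage $t$, every test vector has $|z^\top(\Theta^{-1}-\Sigma)z|\le12\alpha$. By polarization, the upper right block of $\Theta^{-1}$ is within $6\alpha=2^{-t-1}$ of $U$ in each entry. To obtain $U_t$, move each entry of this block toward zero by $2^{-t-1}$, stopping at zero. The covering bound follows from $\ell_t\le Cs4^t$.
\end{proof}

The next proof follows the chaining pattern of \cite{RV}, with each entry frozen once it is known to good relative precision, as in \cite{HR}.

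\begin{lemma}\label{lem:chain}
Let $(\xi_{ii'})_{1\le i<i'\le n}$ be independent, bounded and centered. Put $w_{ii'}=\xi_{ii'}^2+\E\xi_{ii'}^2$, and fix $\varepsilon,\eta\in(0,\frac12]$. With probability at least $1-n^{-20}$, for all $E\subset[n]$ and all $U\in\R^{E\times E}$,
\[
|\la\xi,U\circ U\ra|\le\la\varepsilon w+\eta|\xi|,\,U\circ U\ra+C\varepsilon^{-1}\log(1/\eta)\,\gamma(U)^2|E|\log n ,
\]
where the sums run over $i<i'$ in $E$.
\end{lemma}

\begin{proof}
The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. It gives $\E\exp(u\xi_{ii'}-u^2w_{ii'}/2)\le1$ for all real $u$. Hence, for a fixed matrix $F$ and $\lambda,x>0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:tail}
|\la\xi,F\ra|\le\tfrac\lambda2\la w,F\circ F\ra+x/\lambda .
\end{equation}

By homogeneity assume $\gamma(U)=1$. Let $s=|E|$ and apply Lemma~\ref{lem:code}. In this paragraph we work with a single entry and suppress its indices. Let $\tau\ge1$ be the first $t$ with $|U_t|\ge2^{1-t}/\eta$. It is finite unless $U=0$, in which case all $U_t$ vanish. Set $F_t=U_t^2-U_{t-1}^2$ for $1\le t\le\tau$, and $F_t=0$ afterwards. For $U\ne0$ we have $2^{-\tau}\le\eta|U|/2$, so in all cases
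\begin{equation}\label{eq:rem}
\Big|U^2-\sum_tF_t\Big|\le\eta U^2 .
\end{equation}
Also $|F_t|\le\min(U^2,\,6\cdot2^{-t}|U|)$, and $t\le\tau$ implies $|U|\le5\cdot2^{-t}/\eta$. Use the first bound on $F_t$ when $2^{-t}\ge|U|$. Use the second for the remaining $t\le\tau$, of which there are at most $C\log(1/\eta)$. This gives
\begin{equation}\label{eq:var}
\sum_t4^tF_t^2\le C_1\log(1/\eta)\,U^2 .
\end{equation}

The matrix $F_t$ is determined by $E$ and the prefix of length $\ell_t$. There are at most $n^{C(s+\ell)}$ pairs consisting of a set of size $s$ and a prefix of length $\ell$. Apply \eqref{eq:tail} to the matrix determined by each such pair, with
\[
\lambda=\frac{\varepsilon4^t}{C_1\log(1/\eta)},\qquad x=C_2(s+\ell)\log n .
\]
For large $C_2$ the total failure probability is at most $n^{-20}$. Now sum over $t$, and use \eqref{eq:rem}, \eqref{eq:var} and $\sum_t4^{-t}(s+\ell_t)\le Cs$.
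\end{proof}

\subsection{One noisy network}

For a $\sigma$-noisy matrix $A$, define $\phi_{ii}=0$ and $\phi_{ii'}=\sigma^2(A_{ii'}-\E A_{ii'})/\Var A_{ii'}$ for $i\ne i'$. Off the diagonal,
\begin{equation}\label{eq:phi}
|\phi_{ii'}|\le1,\quad \E\phi_{ii'}=0,\quad \E\phi_{ii'}^2\le\sigma^2,\quad \E\phi_{ii'}A_{ii'}=\sigma^2,\quad \E\phi_{ii'}A_{i'i}=\kappa,
\end{equation}
where $\kappa=0$ in the directed case and $\kappa=\sigma^2$ in the undirected case.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{Step 1: the random event.} Consider the four centered off-diagonal arrays
\[
\xi^1=\phi,\qquad \xi^2_{ii'}=\phi_{ii'}A_{ii'}-\sigma^2,\qquad \xi^3_{ii'}=\phi_{ii'}A_{i'i}-\kappa,\qquad \xi^4_{ii'}=\phi_{ii'}^2-\E\phi_{ii'}^2 .
\]
Each entry has variance at most $\sigma^2$ and absolute value at most $|\phi_{ii'}|+\sigma^2$. So each array satisfies $w+\sigma|\xi|\le3\omega$, where $\omega_{ii'}=\phi_{ii'}^2+\sigma^2$. Apply Lemma~\ref{lem:chain} to the upper and lower triangles of each array, with $\varepsilon=1/140$ and $\eta=\varepsilon\sigma$, and use $4uv=(u+v)^2-(u-v)^2$. With probability at least $1-n^{-10}$, for all $E'\subset[n]$, all $\beta>0$ and all $U,V\in\R^{E'\times E'}$ with $\gamma(U),\gamma(V)\le\beta$,
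\begin{equation}\label{eq:dev}
|\la\xi^a,U\circ V\ra|\le\tfrac{3\varepsilon}2\la\omega,U\circ U+V\circ V\ra+C\beta^2|E'|\log(1/\sigma)\log n\qquad(1\le a\le4).
\end{equation}
Here the sums run over ordered pairs $i\ne i'$ in $E'$. The rest of the proof is deterministic.

\emph{Step 2: scaling.} Let $E$, $r$ and $R$ be as in the statement, and put $s=|E|$. In the undirected case, replace $R$ by its symmetric part, which leaves the quadratic form unchanged. In both cases, add a small multiple of $\ones$ to make all entries of $R$ nonzero. Definiteness on the given subspace persists, and now $\operatorname{rank}R\le3r$.

Put $P_{ii'}=R_{ii'}^2+R_{i'i}^2$. The function $x\mapsto\sum_{i,i'}P_{ii'}e^{x_i+x_{i'}}-2\sum_ix_i$ is coercive. Take a minimizer $x$ and replace $R_{ii'}$ by $e^{(x_i+x_{i'})/2}R_{ii'}$. This changes the quadratic form by a congruence, and it makes every row sum of the new $P$ equal to $1$.

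The symmetric matrix $M=A_E\circ R+(A_E\circ R)^\top$ has at most $r$ nonnegative eigenvalues, and $M_{ii'}^2\le2P_{ii'}$. Thus $\|R\|_F^2=s/2$ and $\|M\|_F^2\le2s$. Write $M_+$ for the positive spectral part of $M$. Since $|\tr M|\le2\sum_i|R_{ii}|\le2\|R\|_*$, we obtain
\[
\|R\|_*\le\sqrt{3rs/2},\qquad \|M\|_*=2\tr M_+-\tr M\le2\sqrt{2rs}+2\sqrt{3rs/2}.
\]

\emph{Step 3: removing heavy indices.} Singular value decompositions give $R_{ii'}=\la u_i,v_{i'}\ra$ and $M_{ii'}=\la\tilde u_i,\tilde v_{i'}\ra$ with
\[
\sum_i\big(\|u_i\|^2+\|v_i\|^2+\|\tilde u_i\|^2+\|\tilde v_i\|^2\big)=2\|R\|_*+2\|M\|_*\le14\sqrt{rs}.
\]
Let $E'$ consist of the indices whose summand is at most $\beta=56\sqrt{r/s}$. At most $s/4$ indices are removed. Restricted to $E'$, the matrices $R$, $R^\top$ and $M$ have factorization norm at most $\beta$. From now on, sums run over $i\neq i'$ in $E'$. Since $P$ is symmetric with unit row sums, and $|R_{ii}|\le\beta$ on $E'$,
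\begin{equation}\label{eq:mass}
\rho:=\sum R_{ii'}^2\ge s/4-s\beta^2=s/4-56^2r .
\end{equation}

\emph{Step 4: testing against the noise.} Put $\mathcal E=\la\omega,P\ra$. For $U\in\{M,R,R^\top\}$ and $V\in\{R,R^\top\}$ we have $U\circ U+V\circ V\le3P$ entrywise. By \eqref{eq:dev}, each $|\la\xi^a,U\circ V\ra|$ is therefore at most
\[
\Gamma:=5\varepsilon\mathcal E+Cr\log(1/\sigma)\log n .
\]
Expanding $M$ gives
\[
\la\xi^1,M\circ R\ra=\sigma^2\rho+\kappa\la R,R^\top\ra+\la\xi^2,R\circ R\ra+\la\xi^3,R\circ R^\top\ra .
\]
The term with $\kappa$ is nonnegative, because either $\kappa=0$ or $R$ is symmetric. Hence $\sigma^2\rho\le3\Gamma$. On the other hand, $\omega\le2\sigma^2+\xi^4$ entrywise, so
\[
\mathcal E\le4\sigma^2\rho+\la\xi^4,R\circ R\ra+\la\xi^4,R^\top\circ R^\top\ra\le14\Gamma=\tfrac12\mathcal E+Cr\log(1/\sigma)\log n .
\]
Since $\mathcal E\ge2\sigma^2\rho$, this gives $\rho\le C\sigma^{-2}r\log(1/\sigma)\log n$. Together with \eqref{eq:mass}, it proves $s\le Dr$.
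\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Work on the event of Proposition~\ref{prop:key}, and let $S$ be rigid. For $J\subset[m]$, let $E(J)$ be the set of rows with at least two neighbors in $J$. We claim that $|E(J)|\le D|J|$.

For each $i\in E(J)$, choose distinct neighbors $j,j'\in J$, and let $e_j-e_{j'}$ be the $i$th row of a matrix $W\in\R^{E(J)\times J}$. The map $z\mapsto Z=\operatorname{diag}(z)W$ is injective. If $W^\top z=0$, which is a condition of codimension at most $|J|$, then $Z$ extended by zeros lies in $\Z(S)$. Moreover,
\[
q(Z)=z^\top\big(A_{E(J)}\circ (WB_JW^\top)\big)z,
\]
and $WB_JW^\top$ has rank at most $|J|$. The claim follows from Proposition~\ref{prop:key}.

For an integer $t\ge2$, put each column in $J$ independently with probability $2/t$. A row of degree at least $t$ lies in $E(J)$ with probability at least $1/2$, since a binomial variable with mean $2$ has median $2$. Taking expectations in the claim shows that there are at most $4Dm/t$ such rows. So if the $a$th largest row degree is at least $2$, then it is at most $4Dm/a$. The rows of degree at least $2$ therefore carry at most $4Dm(1+\log n)$ edges, and the others carry at most $n$.
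\end{proof}

The same argument applies to $S\cap([n]\times J)$. With $\Lambda=4D(1+\log n)$, it gives
\begin{equation}\label{eq:hered}
|S\cap(E(J)\times J)|\le\Lambda|J|\qquad\text{for all rigid $S$ and all }J\subset[m].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By \cite{Bol}, the chromatic number of $G(n,p)$ is $(1+o(1))\,n\log\frac1{1-p}/(2\log n)$ with high probability. So $X$ can be partitioned into $\chi\le np/\log n$ cliques, and $n/\chi\ge\log n/(2\sigma^2)$. For each clique $Q$ of the partition, give $Y$ exactly $2t$ nodes of mass $|Q|/(2tn)$. Thus $m=2t\chi$. Let $B=I$. As in the Motzkin--Straus theorem, every coupling satisfies
\[
q(\pi)=\sum_j\sum_{i\ne i'}A_{ii'}\pi_{ij}\pi_{i'j}\le\|\nu\|^2-\|\pi\|_F^2,
\]
with equality if each column is supported on a clique. Spreading each node of $X$ evenly over the $2t$ nodes of its clique gives equality, with $\|\pi\|_F^2=1/(2tn)$. So every optimal $\pi$ has $\|\pi\|_F^2\le1/(2tn)$.

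By Cauchy--Schwarz, $|\supp\pi|\ge2tn=mn/\chi$. A row with fewer than $t$ entries contributes more than $1/(tn^2)$ to $\|\pi\|_F^2$. Hence at least $n/2=mn/(4t\chi)$ rows have $t$ or more entries.
\end{proof}

\subsection{Two noisy networks}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
In this proof, $\lesssim$ hides factors $(\sigma^{-1}\log T)^C$. Extend $A$ and $B$ to noisy $T\times T$ matrices and apply Proposition~\ref{prop:key} to both. With probability at least $1-2T^{-10}$, the bound \eqref{eq:hered} holds with some $1\le\Lambda\lesssim1$, and so does its analogue with rows and columns exchanged. Let $S$ be rigid, with $d=\dim\Z(S)\ge2$. By \eqref{eq:rank}, it suffices to bound $d$.

Given a family of cycles, call a vertex \emph{private} if it lies on exactly one of them, and call an edge private if both of its endpoints are. Put $\lambda=C\log T$. A \emph{$(p,L)$-configuration} is a family of $p$ edge-disjoint cycles in $[n]\times[m]$, each having length in $[L,2L]$ and at least $L/\lambda$ private edges.

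\emph{Step 1: $S$ contains a configuration with $d\lesssim p$ and $L\lesssim1+T/d$.} A graph of cycle rank $d\geq2$ has at least $cd/\log d$ edge-disjoint cycles \cite{EP}. Choose $p_0\ge cd/\log T$ such cycles in $S$. Their total length is at most $T+d$. Their union has cycle rank at most $d$, so $\sum_v(\deg v-2)\le2d$ in this union. A vertex shared by $t\ge2$ cycles has $\deg v-2=2t-2\ge t$. Thus there are at most $2d$ incidences between cycles and shared vertices.

Put $\Delta=16\Lambda d/p_0$, and call a vertex a \emph{hub} if it lies on more than $\Delta$ cycles. There are $h\le2d/\Delta$ hubs. Consider a cycle in which every edge meets a hub. Either it has an edge joining two hubs, or it alternates between hubs and other vertices, so that all its columns or all its rows are hubs. By \eqref{eq:hered}, at most $h+\Lambda h$ edges join two hubs. Likewise, at most $\Lambda h$ edges lie on cycles whose columns are all hubs, and at most $\Lambda h$ on cycles whose rows are all hubs. So there are at most $4\Lambda h\le p_0/2$ cycles in which every edge meets a hub. Discard them.

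Also discard the cycles longer than $8(T+d)/p_0$, and those with more than $\ell=16d/p_0$ shared vertices. At least $p_0/4$ cycles remain. Each meets at most $\ell\Delta\lesssim1$ others outside the hubs. Select greedily a subfamily whose members meet only at hubs, and keep the most popular dyadic range $[L,2L]$ of lengths. This leaves $p$ cycles with $d\lesssim p$. Every edge of these cycles that avoids the hubs is private. So each cycle has at least $\max(1,L-2\ell)\ge L/(2\ell+1)\ge L/\lambda$ private edges.

\emph{Step 2: anticoncentration for a fixed configuration.} Fix a deterministic $(p,L)$-configuration with $p\ge2$, and note that $p\le T$. Let $Z_a$ have alternating entries $\pm1$ along the $a$th cycle, and put
\[
H_{ab}=\la A,Z_aBZ_b^\top\ra+\la A,Z_bBZ_a^\top\ra .
\]
Condition on all entries of $A$ and $B$, except those whose two indices are private vertices of two different cycles. For $a<b$, the only remaining entries in $H_{ab}$ are those that join cycles $a$ and $b$. So the variables $H_{ab}$, $a<b$, are conditionally independent.

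Each $H_{ab}$ is affine in $A$ and in $B$ separately. For private edges $(i,j)$ and $(i',j')$ of cycles $a$ and $b$, the monomial $A_{ii'}B_{jj'}$ has coefficient $\pm1$ or $\pm2$. Different pairs of edges give different monomials. Expanding in centered variables shows that the conditional variance of $H_{ab}$ is at least $4\delta^2$, where $\delta=\sigma^2L/(2\lambda)$.

An affine function $g$ of independent $[0,1]$-valued variables with variances at least $\sigma^2$ satisfies $\E g^4\le C\sigma^{-2}(\E g^2)^2$, as one sees by expanding the fourth power. Let $f=H_{ab}-x$ with $x\in\R$. Apply this inequality in $B$. The function $\E_Bf^2$ is a sum of squares of affine functions of $A$, so Minkowski's inequality and a second application give $\E f^4\le C\sigma^{-4}(\E f^2)^2$. By the Paley--Zygmund inequality, $|H_{ab}-x|>\delta$ with conditional probability at least $c\sigma^4$.

Thus $H$ lies in a given $\|\cdot\|_\infty$-ball of radius $\delta$ with probability at most $\exp(-c\sigma^4p^2)$. By Lemma~\ref{lem:code}, for any fixed $\beta\ge\delta$,
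\[
\Pr\big(\gamma(H)\le\beta\big)\le\exp\big(Cp(\beta/\delta)^2\log T-c\sigma^4p^2\big).
\]
There are at most $T^{3Lp}$ configurations with given parameters. Fix a function $\beta(L)\ge L$. A union bound shows that, with probability at least $1-T^{-10}$, every configuration with $\gamma(H)\le\beta(L)$ satisfies
\begin{equation}\label{eq:conf}
p\lesssim L+(\beta(L)/L)^2 .
\end{equation}
This bound is trivial for $p=1$.

\emph{Step 3: conclusion.} The matrices $Z_a$ are linearly independent, and $2q(\sum_a z_aZ_a)=z^\top Hz$. For a configuration in a rigid set, $-H$ is therefore a Gram matrix, and $\gamma(H)\le\max_a|H_{aa}|\le8L^2$. Step 1 and \eqref{eq:conf} give $d\lesssim(1+T/d)^2$, so $d\lesssim T^{2/3}$.

Suppose that the off-diagonal entries of $B$ have a common mean. We have $H_{aa}=2\la Z_a^\top AZ_a,B\ra$. The matrix $Z_a^\top AZ_a$ is supported on a principal block of size at most $L$. Its entries are bounded by $4$ and sum to zero. Hence $|\E_BH_{aa}|\le8L$. Apply Hoeffding's inequality conditionally on $A$, with a union bound over $L$ and over the at most $T^{2L+1}$ cycles of length at most $2L$. With probability at least $1-T^{-10}$, all such cycles have $|H_{aa}|\le CL^{3/2}\sqrt{\log T}$. Now \eqref{eq:conf} gives $d\lesssim1+T/d$, so $d\lesssim T^{1/2}$.

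Finally, for each $S$, the determinant of $q$ on $\Z(S)$ is a polynomial in the independent entries of $A$ and $B$. It is not the zero polynomial: if all off-diagonal entries equal $u$, then $u^{-2}q(Z)\to\|Z\|_F^2$ on $\Z(S)$ as $u\to\infty$. For atomless laws, $q$ is therefore almost surely nondegenerate on every $\Z(S)$. At a local minimizer $\pi$, it is negative semidefinite on $\Z(\supp\pi)$, and hence negative definite.
\end{proof}

\subsection{Fr\'echet means}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
In this proof, $\lesssim$ hides factors $(k\sigma^{-1}\log n)^C$. Let $A^a$ be the weight matrix of $X_a$, and let $\phi^a$ and $\kappa_a$ be as in \eqref{eq:phi}. Let $\Omega$ be the product of the node sets.

\emph{Step 1: reduction to a rigid set.} We recall the multi-marginal construction of \cite{BBS}. Let $\pi$ minimize $\sum_{a<b}\dis(\pi_{ab})^2$ among measures on $\Omega$ with the given marginals, where $\pi_{ab}$ denotes a two-dimensional marginal. Give $\supp\pi$ the measure $\pi$ and the weights $\frac1k\sum_aA^a_{x_ay_a}$. This network is a Fr\'echet mean. To see this, glue optimal couplings of any competitor $W$ with the $X_a$, and integrate
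\[
\sum_a(w-t_a)^2\ge\frac1k\sum_{a<b}(t_a-t_b)^2 ,
\]
which is an equality when $w$ is the average of the $t_a$.

The objective equals $\mathrm{const}-\pi^\top M\pi$, where
\[
M(x,y)=\sum_{a<b}\big(A^a_{x_ay_a}A^b_{x_by_b}+A^a_{y_ax_a}A^b_{y_bx_b}\big)\in[0,k^2].
\]
By the proof of Lemma~\ref{lem:round}, we may assume that $M$ is negative definite on the arrays supported on $S=\supp\pi$ with zero marginals. These arrays have codimension at most $kn$ in $\R^S$. The form depends only on the two-dimensional marginals of an array, so a nonzero array in this space has a nonzero two-dimensional marginal. Therefore
\begin{equation}\label{eq:pairs}
|S|\le kn+\sum_{a<b}|S_{ab}|,
\end{equation}
where $S_{ab}$ is the projection of $S$ to coordinates $a$ and $b$. For $F\subset S$, the principal submatrix $M_F$ has nonnegative trace and at most $kn$ positive eigenvalues. Hence
\begin{equation}\label{eq:upper}
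\|M_F\|_*\le2\tr (M_F)_+\le 2k^2\sqrt{kn}\,|F| .
\end{equation}

\emph{Step 2: combs have large nuclear norm.} A \emph{$K$-tooth} is a set of $K$ points of $\Omega$ with the same first coordinate and distinct second coordinates. A \emph{$(g,K)$-comb} is a union of $g$ such teeth with distinct first coordinates. Put
\[
K_0=C\sigma^{-8}k^3\log n,\qquad \lambda_0=C\sigma^{-8}k^2\log n,\qquad \lambda_1=C\lambda_0^2k^3\log n .
\]
We claim that, with probability at least $1-Ck^{-2}n^{-10}$, every $(g,K)$-comb $F$ with $K\ge K_0$ and $g\ge\lambda_1K$ satisfies
\begin{equation}\label{eq:lowernuc}
\|M_F\|_*\ge|F|^{3/2}/(2\lambda_0).
\end{equation}

Write $G(x,y)=\sum_{b\ge2}A^b_{x_by_b}$. For $K$-teeth $V$ and $V'$, let $\Phi_{VV'}=(\phi^2_{x_2y_2})_{x\in V,y\in V'}$. With the required probability, for all $K\ge K_0$ and all pairs of $K$-teeth,
\begin{equation}\label{eq:teeth}
\|\Phi_{VV'}\|_{\mathrm{op}}\le C\sqrt{K\log n},\qquad
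\sum_{x\in V,\,y\in V'}\phi^2_{x_2y_2}\big(\sigma^2G(x,y)+\kappa_1G(y,x)\big)\ge\frac{\sigma^4K^2}4 .
\end{equation}
For the first bound, a $K\times K$ matrix with independent centered entries bounded by $1$ has norm greater than $C(\sqrt K+u)$ with probability at most $2e^{-u^2}$ \cite[Theorem 4.4.5]{Ver}. Apply this separately to the entries with $x_2<y_2$ and with $x_2>y_2$, and take a union bound over the at most $n^{2K}$ choices of second coordinates.

For the second bound, condition on $A^3,\dots,A^k$. By \eqref{eq:phi}, the sum has mean at least $\sigma^4K(K-1)$. Grouping by the unordered pair $\{x_2,y_2\}$ gives at most $K^2$ independent terms, each bounded by $2k$. By Hoeffding's inequality, the bound fails with probability at most $\exp(-c\sigma^8K^2/k^2)\le n^{-3kK}$. There are at most $n^{2kK}$ pairs of teeth.

Now fix $A^2,\dots,A^k$ satisfying \eqref{eq:teeth}, and take expectations over $A^1$. Fix a comb $F$ as in the claim and put $s=gK$. Define $Q(x,y)=\phi^1_{x_1y_1}\phi^2_{x_2y_2}$ on $F\times F$. By \eqref{eq:phi} and \eqref{eq:teeth},
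\[
\E\la M_F,Q\ra\ge g(g-1)\sigma^4K^2/4\ge\sigma^4s^2/8 .
\]
Let $\|\cdot\|_p$ denote the Schatten norm. Expand $\|Q\|_4^4=\tr(QQ^\top QQ^\top)$ over closed walks $V_1V_2V_3V_4$ on the teeth. Since $\phi^1$ is centered with zero diagonal, a term has zero expectation unless $V_1=V_3$ or $V_2=V_4$. This leaves at most $2g^3$ terms, each at most $CK^3\log^2n$ by \eqref{eq:teeth}. So $\E\|Q\|_4^4\le Cs^3\log^2n$. H\"older's inequality gives
\[
\la M_F,Q\ra\le\|M_F\|_{4/3}\|Q\|_4\le\|M_F\|_*^{1/2}\,\|M_F\|_2^{1/2}\,\|Q\|_4 ,
\]
and $\|M_F\|_2\le k^2s$. Taking expectations and applying Cauchy--Schwarz yields $\E\|M_F\|_*\ge s^{3/2}/\lambda_0$.

The matrix $M_F$ is affine in the independent entries of $A^1$. Its nuclear norm is therefore convex in them, and it has Lipschitz constant at most $3kK\sqrt s$ because $\|\cdot\|_*\le\sqrt s\,\|\cdot\|_2$. Talagrand's inequality \cite{Tal} states that a convex $1$-Lipschitz function of independent $[0,1]$-valued variables deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2}$. So \eqref{eq:lowernuc} fails for $F$ with probability at most
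\[
C\exp\Big(-\frac{c\,sg}{\lambda_0^2k^2K}\Big)\le Cn^{-2ks}.
\]
There are at most $n^{ks}$ combs of size $s$, which proves the claim. By a union bound, we may assume it for every ordered pair of coordinates in place of $(1,2)$.

\emph{Step 3: finding a comb.} By \eqref{eq:upper} and \eqref{eq:lowernuc}, every comb in $S$ with $K\ge K_0$ and $g\ge\lambda_1K$ has $gK\lesssim n$.

View $S_{ab}$ as a bipartite graph, and let $v_t$ be the number of vertices in its largest subgraph of minimum degree at least $t$. Repeatedly deleting a vertex of minimum degree shows that $|S_{ab}|\le\sum_{t=1}^nv_t$. So some $t$ has $tv_t\ge|S_{ab}|/(1+\log n)$. The larger side of the corresponding subgraph has $g\ge\max(t,v_t/2)$ vertices. Put $K=\lfloor t/\lambda_1\rfloor$.

If $K<K_0$, then $t\lesssim1$, and so $tv_t\lesssim n$. Otherwise, choose $K$ edges at each of these $g$ vertices, and lift each edge to a point of $S$. The result is a $(g,K)$-comb for the coordinates $(a,b)$ or $(b,a)$, with $g\ge\lambda_1K$. Hence $tv_t\le4\lambda_1gK\lesssim n$. In both cases $|S_{ab}|\lesssim n$, and \eqref{eq:pairs} completes the proof.
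\end{proof}

\end{document}
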